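# A Short Proof of Banks's Approximation Theorem for Nonlinear Functional Differential Equation Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banks proved that stable, convergent approximations of the linear semigroup of a delay system yield approximations of the nonlinear controlled system that converge uniformly on a finite time interval and over $L_2$-bounded sets of controls. The nonlinearity is assumed continuous, Lipschitz on bounded subsets of $R^n\times L_2$, and of linear growth, with coefficients that grow at most linearly in the control. We derive this theorem, together with existence and uniqueness of all the solutions involved, from a single weighted estimate. The proof also covers $L_1$-bounded sets of controls, and it bounds the nonlinear error by a constant times the errors of $n+1$ linear problems.

**Keywords:** Functional differential equations, nonlinear control systems, semigroup approximation, residual estimates.

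## 1. Introduction

This paper gives a simpler proof of the main convergence theorem of Banks (Ref. 1, Theorem 3.1). That theorem justifies replacing a nonlinear functional differential equation (FDE) control system by ordinary differential equations, using only an approximation of its linear part. We prove it under the original hypotheses, one of which turns out to be unnecessary, and we use no lemma of Ref. 1.

The original proof contains five integral estimates. Two inductions show that the Picard iterates are bounded and converge. Three applications of Gronwall's inequality give uniqueness, a uniform bound on the approximate solutions, and their Cauchy property. A further argument identifies the limit.

The closest shorter arguments that we know are the following. Chekroun, Kröner and Liu (Ref. 2, Lemma 2.1) apply Gronwall's inequality directly to the error. They assume that the solutions exist and that the approximate solutions are uniformly bounded, and they impose further conditions to obtain uniformity in the control. Bobrowski and Kunze (Ref. 3, section 2) combine Bielecki's weighted norms (Ref. 4) with the folklore principle that fixed points of uniform contractions converge when the contractions do. Their argument assumes a global Lipschitz condition. Under Banks's hypotheses, either method has to be completed by a separate a priori estimate and by an argument, such as truncation or continuation, that links this estimate to the existence theory.

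The present proof has no separate a priori estimate, truncation or continuation. The observation behind it is that the local Lipschitz condition and the growth condition together form one inequality: a Lipschitz condition in which *only one of the two points has to be bounded* (Lemma 2.1). Integrating it once shows that the distance from the solution to any trial function is at most a constant times the residual of that function (Lemma 2.2). The constant depends on the size of the trial function and not on that of the solution. Banks's theorem follows by taking as trial function first zero and then the exact solution.

The weighted norm and the residual bound for a contraction are standard (Refs. 3 and 4). The use of $\dim R^n<\infty$ to obtain norm convergence of the kernels comes from Banks and Burns (Ref. 5) and Ref. 1. Lipschitz conditions with one point held fixed are familiar under the name of calmness (Ref. 6), and we claim no priority for the elementary Lemma 2.1. Our contribution is to use it so that one estimate gives existence, uniqueness, boundedness and convergence.

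The complete proof of the main theorem consists of Remark 2.1, Lemmas 2.1 and 2.2, and the lines following Theorem 3.1. For completeness we also deduce the other two theorems of Ref. 1, which keep their numbers 2.1 and 3.2. Neither is used in the proof of Theorem 3.1.

We use the following notation. The numbers $r,t_1>0$ are fixed and finite. The state space is $Z=R^n\times L_2^n(-r,0)$, with $|(\eta,\phi)|^2=|\eta|^2+|\phi|^2$. Norms of vectors and operators are written $|\cdot|$. For a continuous function $y$ on $[0,t_1]$ we put $\|y\|=\max_t|y(t)|$, and $\mathscr C$ is the Banach space of continuous functions $[0,t_1]\to Z$ with this norm. The standard basis of $R^n$ is $e_1,\dots,e_n$, and $x_t(\theta)=x(t+\theta)$ for $-r\le\theta\le0$.

## 2. Abstract Formulation and the Residual Estimate

The control system is

$$\dot x(t)=L(x_t)+f\big(t,(x(t),x_t),u(t)\big),\quad 0\le t\le t_1,\qquad (x(0),x_0)=z_0\in Z. \tag{1}$$

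Here

$$L(\phi)=\sum_{i=0}^{\nu}A_i\phi(-h_i)+\int_{-r}^0D(\theta)\phi(\theta)\,d\theta,$$

where $0=h_0<\dots<h_\nu=r$, the $A_i$ are $n\times n$ matrices, and $D$ is a square integrable matrix function. A solution is absolutely continuous on $[0,t_1]$ and satisfies the equation almost everywhere. Throughout, $f:R^1\times Z\times R^m\to R^n$ satisfies the following hypotheses of Ref. 1.

**(H1)** $f$ is continuous.

**(H2)** For each bounded $\mathscr D\subset Z$ there are $m_1,m_2\in L_\infty^{loc}$ such that, for $w,y\in\mathscr D$ and all $t,v$,
$$|f(t,w,v)-f(t,y,v)|\le\{m_1(t)+m_2(t)|v|\}\,|w-y|.$$

**(H3)** $f(t,0,v)=B(t)v$ with $B$ continuous, and there are $\hat m_1,\hat m_2\in L_\infty^{loc}$ such that, for all $t,v$ and all $w$ outside some ball,
$$|f(t,w,v)|\le\{\hat m_1(t)+\hat m_2(t)|v|\}\,|w|+|B(t)||v|.$$

Ref. 1 states these with the equivalent norm $|\eta|+|\phi|$. It also assumes a Lipschitz condition (H4) in $v$, which we do not need.

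**Remark 2.1.** On $[0,t_1]$ the functions $m_i,\hat m_i,|B|$ may be replaced by their essential suprema. By (H1), the resulting inequalities hold for every $t\in[0,t_1]$. Hence there is a constant $c$ such that

$$|f(t,w,v)|\le c\,(1+|v|)(1+|w|),\qquad t\in[0,t_1],\ w\in Z,\ v\in R^m. \tag{G}$$

Outside a ball this follows from (H3). Inside it, use (H2) with $y=0$ and $f(t,0,v)=B(t)v$.

As in Ref. 1, we start from the solution semigroup of the linear part (Ref. 7). When $f\equiv0$, problem (1) has exactly one solution for every $z_0\in Z$ and every $t_1$, and $S(t)z_0=(x(t),x_t)$ defines a $C_0$-semigroup on $Z$. Put $T(t)\xi=S(t)(\xi,0)$ for $\xi\in R^n$. Each $T(\cdot)e_i$ is continuous, so $T$ is continuous in operator norm. The abstract form of (1) is

$$z(t)=S(t)z_0+\int_0^tT(t-\sigma)f(\sigma,z(\sigma),u(\sigma))\,d\sigma. \tag{2}$$

We first combine (H2) and (G).

**Lemma 2.1.** For each $R\ge0$ there is a constant $\ell_R$ such that

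$$|f(t,w,v)-f(t,y,v)|\le\ell_R\,(1+|v|)\,|w-y|$$

for $t\in[0,t_1]$, $v\in R^m$, $|y|\le R$ and *every* $w\in Z$.

**Proof:** If $|w-y|\le1$, apply (H2) to the ball of radius $R+1$. If $|w-y|>1$, apply (G) to both terms and note that

$$2+|w|+|y|\le 2+2R+|w-y|\le(2R+3)|w-y|.\qquad\blacksquare$$

The next lemma applies to (2) and to all of its approximations.

**Lemma 2.2.** Let $p\in\mathscr C$. Let $Q:[0,t_1]\to\mathscr L(R^n,Z)$ be continuous with $\|Q\|\le K$, and let $u\in L_1^m(0,t_1)$ satisfy $\int_0^{t_1}(1+|u|)\le b$. Then the mapping

$$(\Phi y)(t)=p(t)+\int_0^tQ(t-\sigma)f(\sigma,y(\sigma),u(\sigma))\,d\sigma$$

has exactly one fixed point $z\in\mathscr C$. With $C_R=2\exp(2K\ell_Rb)$, it satisfies

$$\|z-y\|\le C_R\,\|\Phi y-y\|\qquad\text{whenever } y\in\mathscr C,\ \|y\|\le R. \tag{3}$$

**Proof:** For $y\in\mathscr C$ the function $f(\cdot,y(\cdot),u(\cdot))$ is integrable by (H1) and (G), so $\Phi y\in\mathscr C$. For $R\ge0$ put

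$$\omega_R(t)=\exp\Big(2K\ell_R\int_0^t(1+|u|)\Big),\qquad \|w\|_R=\|w/\omega_R\|.$$

These norms are all equivalent, since $\|w\|_R\le\|w\|\le\frac12C_R\|w\|_R$. If $\|y\|\le R$, Lemma 2.1 gives

$$|(\Phi w-\Phi y)(t)|\le\|w-y\|_R\int_0^tK\ell_R(1+|u|)\,\omega_R\,d\sigma=\tfrac12\big(\omega_R(t)-1\big)\|w-y\|_R.$$

Thus

$$\|\Phi w-\Phi y\|_R\le\tfrac12\|w-y\|_R\qquad\text{for }\|y\|\le R\text{ and every }w\in\mathscr C. \tag{4}$$

By (4) with $R=0$ and $y=0$, the closed ball $\{w:\|w\|_0\le2\|\Phi0\|_0\}$ is mapped into itself. This ball is bounded in $\mathscr C$, so by (4) with $R$ large, $\Phi$ is a contraction on it. Banach's fixed point theorem gives a fixed point $z$.

Now let $R\ge0$ be arbitrary and $\|y\|\le R$. Taking $w=z$ in (4) gives

$$\|z-y\|_R\le\tfrac12\|z-y\|_R+\|\Phi y-y\|_R,$$

and (3) follows. If $y\in\mathscr C$ is any fixed point, then (3) with $R=\|y\|$ gives $y=z$. $\blacksquare$

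In particular, (2) has a unique solution $z(\cdot\,;u)\in\mathscr C$ for each $u\in L_1^m(0,t_1)$. The reader interested only in the main theorem may now go to section 3. We close this section by identifying $z$ with the state of (1), using the classical variation of constants formula (compare Ref. 8).

**Theorem 2.1.** Assume (H1)–(H3). For $z_0\in Z$ and $u\in L_1^m(0,t_1)$, problem (1) has a unique solution $x$, and $z(t;u)=(x(t),x_t)$ on $[0,t_1]$.

**Proof:** Write $L(x_t)=(\mu*x)(t)$, where $\mu$ is the finite matrix measure on $[0,r]$ with masses $A_i$ at $h_i$ and density $D(-s)$. Let $X$ be the matrix function, zero for $t<0$, whose columns solve the homogeneous equation with initial data $(e_i,0)$. For $t\ge0$,

$$T(t)\xi=(X(t)\xi,X_t\xi),\qquad X(t)=I+\int_0^t(\mu*X)(s)\,ds.$$

Extend $g\in L_1^n(0,t_1)$ by zero and put $q=X*g$. Then $q=0$ for $t\le0$. Since $X$ is locally bounded, Fubini's theorem gives, for $t\in[0,t_1]$,

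$$q(t)=\int_0^t(g+\mu*q)(s)\,ds,\qquad (q(t),q_t)=\int_0^tT(t-\sigma)g(\sigma)\,d\sigma.$$

Adding to $q$ the homogeneous solution with data $z_0$, we obtain a solution of $\dot x(t)=L(x_t)+g(t)$ with data $z_0$, and

$$(x(t),x_t)=S(t)z_0+\int_0^tT(t-\sigma)g(\sigma)\,d\sigma. \tag{5}$$

It is the only such solution, because the difference of two solves the homogeneous problem with zero data.

Take $g=f(\cdot,z(\cdot\,;u),u(\cdot))$. Then (5) says that $(x(t),x_t)=z(t;u)$, so $x$ solves (1). Conversely, if $x$ solves (1), then $t\mapsto(x(t),x_t)$ lies in $\mathscr C$, and $g(t)=f(t,(x(t),x_t),u(t))$ is integrable. By (5), $(x(t),x_t)$ solves (2) and therefore equals $z(t;u)$. $\blacksquare$

## 3. Convergence of the Approximations

Fix $z_0\in Z$, and let $\{S^N(t)\},Z^N,P^N$ be an approximating scheme in the sense of Ref. 1. We use only the following of its defining properties:

(i) The $S^N(t)$ are $C_0$-semigroups on $Z$ with $|S^N(t)|\le M\exp(\beta t)$.

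(ii) For each $w\in Z$, $S^N(t)w\to S(t)w$ uniformly on $[0,t_1]$.

(iii) $P^Nz_0\to z_0$.

With $T^N(t)\xi=S^N(t)(\xi,0)$, the approximating system is

$$z^N(t)=S^N(t)P^Nz_0+\int_0^tT^N(t-\sigma)f(\sigma,z^N(\sigma),u(\sigma))\,d\sigma. \tag{6}$$

Our equations (2) and (6) are equations (6) and (7) of Ref. 1. By Lemma 2.2, (6) has a unique solution $z^N(\cdot\,;u)\in\mathscr C$. Define the linear errors

$$\alpha_N=\|S^N(\cdot)P^Nz_0-S(\cdot)z_0\|,\qquad \delta_N=\sum_{i=1}^n\|S^N(\cdot)(e_i,0)-S(\cdot)(e_i,0)\|.$$

Expanding $\xi$ in the basis $e_i$ shows that $\|T^N-T\|\le\delta_N$. By (i) and (ii), the number $K=M\exp(|\beta|t_1)$ bounds $|S^N(t)|$ and $|S(t)|$ on $[0,t_1]$. By (ii) and (iii), $\delta_N\to0$ and

$$\alpha_N\le K|P^Nz_0-z_0|+\|S^N(\cdot)z_0-S(\cdot)z_0\|\to0.$$

**Theorem 3.1.** Assume (H1)–(H3) and (i)–(iii). Let $\mathscr U$ be bounded in $L_2^m(0,t_1)$, or merely in $L_1^m(0,t_1)$. Then there is a constant $C$, independent of $N$, such that

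$$\sup_{u\in\mathscr U}\|z^N(\cdot\,;u)-z(\cdot\,;u)\|\le C(\alpha_N+\delta_N).$$

In particular, $z^N(t;u)\to z(t;u)$ uniformly in $t\in[0,t_1]$ and $u\in\mathscr U$.

**Proof:** Choose $b$ with $\int_0^{t_1}(1+|u|)\le b$ for all $u\in\mathscr U$. For $u\in\mathscr U$, let $\Phi$ and $\Phi^N$ be the mappings given by the right sides of (2) and (6). Apply (3) to $\Phi$ with $y=0$, and use (G):

$$\|z\|\le C_0\|\Phi0\|\le C_0K(|z_0|+cb)=:R.$$

Now apply (3) to $\Phi^N$ with $y=z=\Phi z$, and use (G) again:

$$\|z^N-z\|\le C_R\|\Phi^Nz-\Phi z\|\le C_R\{\alpha_N+cb(1+R)\,\delta_N\}.$$

Neither $R$ nor $C_R$ depends on $u$ or $N$. $\blacksquare$

In optimization problems the controls vary with $N$ and often converge only weakly. Estimate (3) also handles this case when $f$ is affine in the control, as it is under Assumption 3.1 of Ref. 1.

**Theorem 3.2.** Assume (H1)–(H3), and suppose that $f(t,w,v)=f(t,w,0)+\mathscr G(t,w)v$ with $\mathscr G$ matrix valued. If $u^k\rightharpoonup u$ in $L_2^m(0,t_1)$, then $z(\cdot\,;u^k)\to z(\cdot\,;u)$ in $\mathscr C$. If (i)–(iii) also hold, then $z^N(\cdot\,;u^k)\to z(\cdot\,;u)$ in $\mathscr C$ as $N,k\to\infty$.

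**Proof:** The sequence $u^k$ is bounded in $L_2^m$, so one $b$ serves for all $k$. Put $y=z(\cdot\,;u)$ and $R=\|y\|$. Since $\mathscr G$ is continuous by (H1), the functions $g_k=\mathscr G(\cdot,y(\cdot))(u^k-u)$ tend weakly to zero in $L_2^n(0,t_1)$. Estimate (3), for equation (2) with control $u^k$, gives

$$\|z(\cdot\,;u^k)-y\|\le C_R\|T*g_k\|,\qquad (T*g)(t)=\int_0^tT(t-\sigma)g(\sigma)\,d\sigma.$$

The primitives $\gamma_k(t)=\int_0^tg_k$ tend to zero pointwise. They are equicontinuous by the Cauchy–Schwarz inequality, so $\|\gamma_k\|\to0$. For a continuously differentiable kernel $Q$, integration by parts gives

$$Q*g_k=Q(0)\gamma_k+\dot Q*\gamma_k\to0\quad\text{in }\mathscr C.$$

The kernel $T$ is a uniform limit of such kernels, for instance its Bernstein polynomials, and $g_k$ is bounded in $L_1^n$. Hence $\|T*g_k\|\to0$. The last assertion follows from Theorem 3.1 with $\mathscr U=\{u^k:k\ge1\}$. $\blacksquare$

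## 4. Concluding Remarks

The nonlinearity $x\sin x$, used in the numerical examples of Ref. 1, illustrates Lemma 2.1. It has no global Lipschitz constant, but for real $w,y$,

$$|w\sin w-y\sin y|\le(1+|y|)\,|w-y|.$$

If $y$ is the exact state and $w$ the approximate one, no information about the size of $w$ is needed. For the same reason, the proof of Theorem 3.1 never uses a bound on $z^N$.

The order of the error bound cannot be improved in the stated generality. If $f\equiv0$, the error is exactly $\alpha_N$. If $m=n$, $f(t,w,v)=v$ and $z_0=0$, then the supremum of the error over the unit ball of $L_1^n(0,t_1)$ equals $\|T^N-T\|\ge\delta_N/n$, as one sees by concentrating the control near $\sigma=0$.

One restriction of Ref. 1 remains. Hypothesis (H2) is stated in the norm of $Z$, so discrete delays are allowed in $L$ but not in $f$.
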